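\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\M}{\mathscr{M}}
\newcommand{\I}{\mathscr{I}}

\begin{document}

\title{The Weakest Detectable Factor in a Short Panel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We determine how weak a latent factor can be and still be detected when the number $n$ of units grows and the number $T$ of dates is fixed. Errors are martingale differences with unknown distributions, loadings are bounded, and the $k$ other factors are identified and in general position. The likelihood ratio test of factor analysis needs a factor variance of order $n^{-1/2}$. Under regularity conditions that cover heteroskedastic Gaussian and Student errors, we prove a dichotomy. For a factor spread over the whole cross-section, the detection threshold is $n^{-1}$ when an explicit condition holds, and we obtain the exact power envelope. The condition is generic whenever $k\le T-2$. When it fails, no test improves on $n^{-1/2}$. The lower bounds rest on a representation theorem: a small perturbation of the data distribution, compactly supported if errors have light tails, has a $k$-factor structure with given factors if and only if it satisfies $\binom{T}{k+1}$ explicit conditional moment restrictions.

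\medskip
\noindent\textbf{Keywords:} Latent factor analysis, weak factors, detection threshold, power envelope, incidental parameters, large $n$ and fixed $T$ asymptotics.

\section{Introduction}

Counting the latent factors behind a large cross-section is a basic task in finance and in panel econometrics. Exposures change over long horizons, so the count is often made on a short window of dates. In this paper, we ask which factors such a window can reveal when the distributions of the loadings and of the errors are unknown.

Fortin, Gagliardini and Scaillet (FGS, 2023a) develop factor analysis (FA) for large $n$ and fixed $T$ without Gaussian or spherical errors. Their likelihood ratio (LR) test has nontrivial power against an additional factor whose variance $\gamma_n$ is of order $n^{-1/2}$, and they give conditions for its optimality among invariant tests built on the residual covariance matrix. Eigenvalue tests under sphericity work at the same scale (Fortin, Gagliardini and Scaillet (2023b)). This scale is the sampling error of a covariance matrix. Covariances also limit the number of factors that can be tested, through the bound $(T-k)^2>T+k$ (Ledermann (1937); see Anderson and Rubin (1956) and Bekker and ten Berge (1997) on identification). Drton (2009) and Cox (2024) study singular and weakly identified covariance structures. Onatski, Moreira and Hallin (2013) derive a power envelope for Gaussian data with both dimensions large. Outside the Gaussian i.i.d.\ case, the sample covariance matrix is not a sufficient statistic. These papers therefore leave open whether the two limits belong to short panels or only to covariance methods.

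A second strand of work supplies other moment conditions. Madansky (1964) uses the remaining outcomes as instruments in FA. Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013) remove interactive effects by quasi-differencing. Arellano and Bond (1991) and Chamberlain (1992) treat sequential restrictions, and Ahn and Schmidt (1995) add quadratic ones. Non-Gaussianity and heteroskedasticity are known sources of identification (Reiers{\o}l (1950), Bonhomme and Robin (2009), Lewbel (2012)). Bonhomme (2012) and Bonhomme, Dano and Graham (2025) characterize all valid moment functions when the law of the outcome given the effects is parametric. The last paper notes that its moments use every feature of the model except the non-negativity of latent densities. That feature matters here: to prove that a factor cannot be detected, we must construct a true probability model without it that imitates the data.

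We make three contributions, under the assumptions listed in Section \ref{sec:ass}. (i) We describe the observable content of the $k$-factor model with martingale difference errors. Each set of $k+1$ dates gives one conditional moment restriction. Locally, these restrictions are also sufficient for the existence of latent loadings that generate the data. (ii) We find the detection threshold of a factor with loadings of size $\delta_n\to0$ on a fraction $\nu_n$ of the units, so that $\gamma_n\asymp\nu_n\delta_n^2$. If the factor satisfies an explicit condition, which we call visibility, it can be detected exactly when $\sqrt n\nu_n\delta_n\to\infty$. With $\nu_n=1$ this reads $n\gamma_n\to\infty$. We also give the power envelope at the boundary. If the factor is not visible, detection requires $\sqrt n\gamma_n\to\infty$. One test attains the first rate, and also the second under the local power condition of FGS. It uses no external instrument. (iii) We show that identification and visibility are generic for all $k\le T-2$. With $T=20$ this allows $18$ factors instead of $14$. For $k=T-1$ and heavy-tailed errors, the factors are not locally identified, and a small additional factor cannot be detected at any sample size.

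The mechanism behind the faster rate is simple. Covariances are quadratic in the weak loadings. The return on a portfolio sorted on a nonlinear function of earlier returns, such as their square, is linear in them, provided the sort is related to these loadings.

Section \ref{sec:model} introduces the model and the test, and Section \ref{sec:ass} the assumptions. Section \ref{sec:rep} states the representation theorem. Section \ref{sec:power} gives the thresholds and the power envelope. Section \ref{sec:cases} examines three special cases, and Section \ref{sec:concl} concludes. All proofs are in Appendix A.

\section{Latent factor model and test statistic}\label{sec:model}

Let $1\le k\le T-1$. For $x\in\mathbb R^T$, we write $x_{\le t}=(x_1,\dots,x_t)$, and similarly $x_{<t}$ and $x_{>t}$. For a set $S$ of dates, $x_S$ is the corresponding subvector and $x^S:=\prod_{s\in S}x_s$. Subscripts on a matrix select rows. The model is
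\begin{equation}\label{model}
y_i=\mu+F\beta_i+\varepsilon_i,\qquad E[\varepsilon_{i,t}\mid\beta_i,\varepsilon_{i,<t}]=0,\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where $F$ is $T\times k$ with rows $f_t'$. We normalize the last $k$ rows of $F$ to $I_k$ and the last $k$ entries of $\mu$ to zero. The vector $\theta\in\Theta$ collects the other entries, and $m(\beta;\theta):=\mu+F\beta$.

For a constant $K$, let $\PK(\theta)$ be the set of laws of $y$ generated by (\ref{model}) with $|\beta|\le K$ and $E[\prod_t(1+|y_t|^3)]\le K$. The null hypothesis $H_0(k)$ states that, for some $\theta\in\Theta$, every $y_i$ has a law in $\PK(\theta)$, and that the units form independent blocks of size at most $N$. The constants $K$ and $N$ are fixed and known, while the blocks need not be known. The laws may vary with $i$. Hence $H_0(k)$ allows non-random loadings, unit-specific error distributions, and loadings that are weak or zero on some of the $k$ factors.

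Let $A$ be a set of $k+1$ dates. Put $t_A:=\min A-1$, and let $A^\circ$ be the set of dates between $\min A$ and $\max A$ that are not in $A$. Define $d_A(\theta)\in\mathbb R^T$ by $d_A(\theta)'x=\det[x_A:F_A]$, so that $d_A(\theta)'F=0$. We multiply this quasi-difference by the observations that it skips:
\[
r_A(y;\theta):=d_A(\theta)'(y-\mu)\;(y-\mu)^{A^\circ}.
\]
The restrictions that we study are
\begin{equation}\label{R}
E[r_A(y;\theta)\mid y_{\le t_A}]=0\qquad\text{for each of the }\tbinom{T}{k+1}\text{ sets }A.
\end{equation}
Sets of consecutive dates give the usual quasi-differences. With a single constant factor, they give the conditions behind Arellano and Bond (1991), and sets that skip one date give conditions of the type in Ahn and Schmidt (1995).

As in Bierens (1982), we use trigonometric instruments. Let $(A_l,z_l)$, $l\ge1$, enumerate the pairs in which $z_l$ is one of the following functions of $y_{\le t}$, with $t=t_{A_l}$: a monomial $y^S$ with $S\subset\{1,\dots,t\}$, or $\cos(\omega'y_{\le t})$ or $\sin(\omega'y_{\le t})$ with $\omega$ rational. Set
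\[
\psi_l(y;\theta):=z_l\,r_{A_l}(y;\theta),\qquad \hat\psi_l(\theta):=\frac1n\sum_{i=1}^n\psi_l(y_i;\theta),\qquad J_n(\theta):=n\sum_{l\ge1}2^{-l}\hat\psi_l(\theta)^2 .
\]
For compact $\Theta$, there is a constant $\kappa$, depending only on $\Theta$, such that $\psi_l^2$ and $|\psi_l|^3$ are at most $\kappa\prod_t(1+|y_t|^3)$. For $\alpha\in(0,1/2)$, our test rejects $H_0(k)$ when
\begin{equation}\label{test}
\inf_{\theta\in\Theta}J_n(\theta)>N\kappa K/\alpha .
\end{equation}

\begin{proposition}\label{prop:level}
Let $\Theta$ be compact. (a) Every law in $\PK(\theta)$ satisfies (\ref{R}). (b) Under $H_0(k)$, test (\ref{test}) rejects with probability at most $\alpha$, for every $n$.
\end{proposition}

The alternative hypothesis adds one weak factor. Fix $\theta_0$, a vector $\rho\in\mathbb R^T$ of factor values, and a joint law for $(\beta,b,\varepsilon)$ with $b$ scalar. Write $m_0:=m(\beta;\theta_0)$ and $Y:=m_0+\varepsilon$, and let $P_0$ be the law of $Y$. Under the alternative, the $y_i$ are i.i.d.\ with the law $P_n$ of
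\begin{equation}\label{alt}
y=Y+\delta_n\,\iota\,b\,\rho,\qquad 0<\delta_n\to0,
\end{equation}
where $\iota$ is a Bernoulli variable with mean $\nu_n\in(0,1]$, independent of $(\beta,b,\varepsilon)$. The strength $\gamma_n$ of the factor is the residual variance in the linear regression of $\delta_n\iota b$ on $(1,\beta)$. We write $E_0$ and $E_n$ for expectations under $P_0$ and $P_n$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(P_0)$ and $L^\infty(P_0)$.

\section{Regularity assumptions}\label{sec:ass}

We denote generic positive constants by $c$ and $C$. For a bounded $\mathbb R^T$-valued function $u$ of $(\beta,b)$, define
\[
\D_Au:=E\big[\,d_A(\theta_0)'u\;(F_0\beta)^{A^\circ}\bigm| Y_{\le t_A}\big],\qquad \D u:=(\D_Au)_A .
\]
This is the first-order effect on (\ref{R}) of adding a small multiple of $u$ to $Y$. A change $h$ in the parameter corresponds to $u_h:=m(\beta;\theta_0+h)-m_0$, which is linear in $h$.

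\begin{assumption}\label{A1}
The set $\Theta$ is compact, $\theta_0$ is an interior point, and all $k\times k$ minors of $F$ are non-zero on $\Theta$.
\end{assumption}

\begin{assumption}\label{A2}
The vector $(\beta,b)$ is bounded and has a non-singular variance matrix. Moreover, $E[\varepsilon_t\mid\beta,b,\varepsilon_{<t}]=0$ for all $t$, and $E[\prod_t(1+|\varepsilon_t|^3)]<\infty$.
\end{assumption}

\begin{assumption}\label{A3}
(a) No non-zero polynomial of degree at most $T$ vanishes almost surely under the law $\pi$ of $\beta$. (b) The conditional law of $\varepsilon_t$ given $(\beta,\varepsilon_{<t})$ has a bounded second moment, and a density bounded away from zero on each compact interval, uniformly in the conditioning variables. (c) The errors have a positive and continuously differentiable conditional density $q(e\mid\beta,b)$. The implied conditional and marginal densities satisfy $q(e\mid\beta)\ge c\,q(e)$. (d) One of the following holds:

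\smallskip
(H) $|\nabla_e\log q(e\mid\beta,b)|\le C$;

(L) $|\nabla_e\log q(e\mid\beta,b)|\le C(1+|e|)$ and $E[\exp(c|\varepsilon|^2)]<\infty$.
\end{assumption}

\begin{assumption}\label{A4}
(a) The law $P_0$ satisfies (\ref{R}) at no $\theta\in\Theta$ other than $\theta_0$. (b) If $\D u_h=0$, then $h=0$.
\end{assumption}

Assumption \ref{A1} places the factor values in general position. Assumptions \ref{A2}--\ref{A4} concern the data generating process (DGP) at which we evaluate power; they do not restrict the null hypothesis. Assumption \ref{A2} implies $\gamma_n\asymp\nu_n\delta_n^2$. Its moment condition holds if the conditional third absolute moments of the errors are bounded. The martingale difference property is stronger than the absence of serial correlation under which FGS derive the null distribution of the LR statistic, and our test relies on it. We do not need their separable structure for error variances.

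Assumption \ref{A3} is not needed for the level or the consistency of test (\ref{test}). Part (a) holds if $\beta$ has a density. Parts (b)--(d) hold in two leading cases. The first, with light tails (L), has conditionally Gaussian errors that are independent over time, with random unit- and date-specific variances. These variances lie in a compact subset of $(0,\infty)$, are independent of $\beta$, and may depend on $b$. The second, with heavy tails (H), has $\varepsilon_t=\sigma_tw_t$ with i.i.d.\ Student innovations $w_t$ with more than three degrees of freedom. Here $\sigma_t$ may depend on the loadings, on other unit-specific variables and on past errors. It is bounded away from $0$ and $\infty$ and is uniformly Lipschitz in past errors. Unbounded GARCH volatilities are not covered by Assumption \ref{A3}.

Assumption \ref{A4} gives global and local identification. Proposition \ref{prop:generic} provides primitive conditions for it. Whenever we invoke Assumption \ref{A3}, we take $K$ larger than a constant that depends only on the DGP and $\Theta$.

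\section{Observable content of the factor model}\label{sec:rep}

Model (\ref{model}) asserts that a latent vector with certain properties exists. Restrictions (\ref{R}) involve observables only. The two statements are locally equivalent.

\begin{theorem}\label{thm:rep}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $P$ be a probability law with density $g$ with respect to $P_0$.

(a) In case (H), there is $\eta>0$ such that, whenever $\|g-1\|_\infty\le\eta$ and $|\theta-\theta_0|\le\eta$, we have $P\in\PK(\theta)$ if and only if $P$ satisfies (\ref{R}) at $\theta$.

(b) In case (L), for each compact set $B$ there is $\eta>0$ such that, whenever $|g-1|\le\eta1_B$, we have $P\in\PK(\theta_0)$ if and only if $P$ satisfies (\ref{R}) at $\theta_0$.
\end{theorem}

Thus, on these neighbourhoods, the model implies no further equality and no further inequality. The proof constructs the joint law of the loadings and the data one date at a time. At date $t$ there are two requirements. The conditional mean of $y_t$ must equal $m_t(\beta;\theta)$. The loadings must also reproduce the conditional means of all products of later observations. Restrictions (\ref{R}) make the second requirement consistent, and meeting it at date $t-1$ makes the two requirements compatible at date $t$.

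\section{Detection thresholds and local asymptotic power}\label{sec:power}

\subsection{Visible factors}

We call the weak factor \emph{visible} if
\begin{equation}\label{visible}
\D(b\rho)\ne\D u_h\qquad\text{for every }h,
\end{equation}
that is, if no change in $(\mu,F)$ reproduces its first-order effect on (\ref{R}).

Under Assumption \ref{A3}, we can quantify visibility. Let $\dot\ell_u:=-E[u'\nabla_e\log q(\varepsilon\mid\beta,b)\mid Y]$ be the score for a shift in direction $u$. Let $\mathcal H$ be the closed linear span in $L^2(P_0)$ of the functions $z(y_{\le t_A})r_A(y;\theta_0)$ with $z$ bounded, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Define
\[
\Lambda:=\min_h\big\|\Pi(\dot\ell_{b\rho}-\dot\ell_{u_h})\big\|_2 .
\]
By Lemma \ref{lem:exp}(b) in Appendix A, $\Lambda>0$ if and only if the factor is visible.

To compare with FA, let the columns of $G_0$ be a basis of the null space of $F_0'$, and consider the condition
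\begin{equation}\label{FA}
G_0'(D+x\rho\rho')G_0=0,\ \ D\text{ diagonal},\ x\in\mathbb R\quad\Longrightarrow\quad D=0,\ x=0 .
\end{equation}
It combines the local identification assumption of FGS with their condition $\Delta\ne0$ for non-trivial local power of the LR test.

\subsection{Main result}

A sequence of tests has asymptotic level $\alpha$ if the limit superior of its largest rejection probability under $H_0(k)$ is at most $\alpha$. Let $\Phi$ be the standard normal distribution function and $c_\alpha:=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold, and consider the alternatives (\ref{alt}).

(a) If the factor is visible and $\sqrt n\nu_n\delta_n\to\infty$, the power of test (\ref{test}) tends to one.

(b) If (\ref{FA}) holds and $\sqrt n\nu_n\delta_n^2\to\infty$, the power of test (\ref{test}) tends to one.

\smallskip
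\noindent Let Assumption \ref{A3} hold as well.

(c) If the factor is visible and $\sqrt n\nu_n\delta_n\to\tau\in[0,\infty)$, the limit superior of the power of any test with asymptotic level $\alpha$ is at most
\[
\Phi(\tau\Lambda-c_\alpha).
\]
For $N=1$, there are tests with asymptotic level $\alpha$ whose limiting power is arbitrarily close to this bound.

(d) If the factor is not visible and $\sqrt n\nu_n\delta_n^2\to\tau\in[0,\infty)$, the limit superior of the power of any test with asymptotic level $\alpha$ is at most $\Phi(C\tau-c_\alpha)$, where $C$ does not depend on $\tau$.
\end{theorem}

Under all four assumptions and (\ref{FA}), a test with power tending to one therefore exists exactly in the following cases.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & General $\nu_n$ & $\nu_n=1$\\ \hline
Visible factor & $\sqrt n\,\nu_n\delta_n\to\infty$ & $n\,\gamma_n\to\infty$\\
Factor that is not visible & $\sqrt n\,\nu_n\delta_n^2\to\infty$ & $\sqrt n\,\gamma_n\to\infty$\\ \hline
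\end{tabular}
\end{center}

No intermediate rate occurs, and test (\ref{test}) attains both rates without knowing which one applies. For a visible factor, the sum of the absolute loadings has to dominate $\sqrt n$. For the other factors, the sum of their squares has to.

Second moments miss the gain. If we replace $\delta_n\iota b$ in (\ref{alt}) by its linear projection on $(1,\beta)$, we get a $k$-factor model. The sample mean and covariance matrix then change by $O_p(\gamma_n+\delta_n/\sqrt n)$, which is negligible relative to their sampling error when $\sqrt n\gamma_n\to0$.

The tests that approach the envelope in part (c) depend on the alternative. Part (d) is where the representation result is most needed. The first-order change in the law of $y$ need not vanish when a factor is not visible. We must then find a different $k$-factor model that matches it up to an error of second order.

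\section{Three special cases}\label{sec:cases}

\subsection{Beyond the Ledermann bound}

Consider the condition
\begin{equation}\label{G}
\text{the variance matrix of }E[(\beta',b)'\mid Y_1]\text{ is non-singular.}
\end{equation}

\begin{proposition}\label{prop:generic}
Let Assumptions \ref{A1} and \ref{A2} hold, with $T\ge k+2$.

(a) Assumption \ref{A4} holds if $T\ge2k+1$, or if $E[\beta\mid Y_1]$ has a non-singular variance matrix.

(b) The factor is visible if, for some $t$, $\rho_{>t}$ is not in the range of $(F_0)_{>t}$ and $E[b\mid Y_{\le t}]$ is not an affine function of $E[\beta\mid Y_{\le t}]$. It is not visible if $E[b\mid\beta,\varepsilon]$ is an affine function of $\beta$.

(c) Some laws of $(\beta,b,\varepsilon)$ satisfy both Assumption \ref{A2} and (\ref{G}). The mixtures of such a law with any law satisfying Assumption \ref{A2} satisfy (\ref{G}), except for at most $k+2$ values of the mixing weight.
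\end{proposition}

Condition (\ref{G}) thus gives identification, and visibility for almost every $\rho$, whenever $k\le T-2$. It is generic in the sense of part (c). A factor whose loadings are drawn independently of everything else is not visible. The simulations of FGS draw the weak loadings in this way.

\subsection{Gaussian errors with heterogeneous variances}

Let $\varepsilon\sim N(0,\sigma^2V)$ given $(\beta,b,\sigma)$, with $V$ diagonal and positive definite and $\sigma$ in a compact subset of $(0,\infty)$. Let the loadings be bounded. Suppose that $\beta$ has a density symmetric about its mean and is independent of $(b,\sigma)$. For $z=(Y_1-E[Y_1])^2$, we have
\[
Cov(z,\beta)=0,\qquad Cov(z,b)=V_{11}\,Cov(\sigma^2,b).
\]
By Proposition \ref{prop:generic}(b), the factor is visible as soon as its loadings are correlated with idiosyncratic variance and $\rho_{>1}$ is not in the range of $(F_0)_{>1}$. If also $T\ge2k+1$, all our assumptions hold. With $\nu_n=1$, the detection threshold in this Gaussian model is $n^{-1}$.

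\subsection{One date more than the number of factors}

\begin{proposition}\label{prop:imp}
Let $T=k+1$, and let Assumptions \ref{A1}--\ref{A3} hold in case (H). For every normalized $F$ close enough to $F_0$, there is $\mu$ such that $P_0\in\PK(\theta)$. The same is true of $P_n$ for every small enough $\delta_n$.
\end{proposition}

The bound $k\le T-2$ is therefore sharp for these DGPs.

\section{Concluding remarks}\label{sec:concl}

With martingale difference errors, the $n^{-1/2}$ threshold and the Ledermann bound are limits of covariance methods. Under our assumptions, a short panel generically reveals a factor spread over the cross-section once its variance is of larger order than $n^{-1}$, and it does so in the presence of up to $T-2$ other factors. Condition (\ref{visible}) separates the factors detectable at this rate from those for which $n^{-1/2}$ cannot be improved.

Our power results hold at a fixed law of $(\beta,b,\varepsilon)$, and $\Lambda$ can be small. The critical value in (\ref{test}) comes from Markov's inequality and is conservative. We have not studied finite-sample performance. The size of the gain for stock returns is an empirical question.

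\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ahn, S., Lee, Y., and Schmidt, P., 2013. Panel data models with multiple time-varying individual effects. Journal of Econometrics 174, 1-14.

Ahn, S., and Schmidt, P., 1995. Efficient estimation of models for dynamic panel data. Journal of Econometrics 68, 5-27.

Anderson, T. W., and Rubin, H., 1956. Statistical inference in factor analysis. Proceedings of the Third Berkeley Symposium 5, 111-150.

Arellano, M., and Bond, S., 1991. Some tests of specification for panel data. Review of Economic Studies 58, 277-297.

Bekker, P., and ten Berge, J., 1997. Generic global identification in factor analysis. Linear Algebra and its Applications 264, 255-263.

Berger, R., and Boos, D., 1994. P values maximized over a confidence set for the nuisance parameter. Journal of the American Statistical Association 89, 1012-1016.

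Berget, A., 2010. Products of linear forms and Tutte polynomials. European Journal of Combinatorics 31, 1924-1935.

Bierens, H., 1982. Consistent model specification tests. Journal of Econometrics 20, 105-134.

Bonhomme, S., 2012. Functional differencing. Econometrica 80, 1337-1385.

Bonhomme, S., Dano, K., and Graham, B., 2025. Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., and Robin, J.-M., 2009. Consistent noisy independent component analysis. Journal of Econometrics 149, 12-25.

Chamberlain, G., 1992. Comment: Sequential moment restrictions in panel data. Journal of Business and Economic Statistics 10, 20-26.

Chaudhuri, S., and Zivot, E., 2011. A new method of projection-based inference in GMM with weakly identified nuisance parameters. Journal of Econometrics 164, 239-251.

Cox, G., 2024. Weak identification in low-dimensional factor models with one or two factors. arXiv:2211.00329.

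Drton, M., 2009. Likelihood ratio tests and singularities. Annals of Statistics 37, 979-1012.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2023a. Latent factor analysis in short panels. arXiv:2306.14004.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2023b. Eigenvalue tests for the number of latent factors in short panels. Journal of Financial Econometrics; arXiv:2210.16042.

Holtz-Eakin, D., Newey, W., and Rosen, H., 1988. Estimating vector autoregressions with panel data. Econometrica 56, 1371-1395.

Ledermann, W., 1937. On the rank of the reduced correlational matrix in multiple-factor analysis. Psychometrika 2, 85-93.

Lewbel, A., 2012. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. Journal of Business and Economic Statistics 30, 67-80.

Madansky, A., 1964. Instrumental variables in factor analysis. Psychometrika 29, 105-113.

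Onatski, A., Moreira, M., and Hallin, M., 2013. Asymptotic power of sphericity tests for high-dimensional data. Annals of Statistics 41, 1204-1231.

Reiers{\o}l, O., 1950. Identifiability of a linear relation between variables which are subject to error. Econometrica 18, 375-389.

van der Vaart, A., 1998. Asymptotic statistics. Cambridge University Press.
}

\section*{A\quad Proofs}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}

Let $\M_t$ be the span of the monomials $y^S$ with $S\subset\{t+1,\dots,T\}$. Let $\I_t(\theta)$ be the subspace of those $p\in\M_t$ for which $p(m(\beta;\theta))=0$ for all $\beta\in\mathbb R^k$.

Under Assumption \ref{A3}, we use the following notation. Let $Q_\theta$ be the law of $(\beta,m(\beta;\theta)+\varepsilon)$, and let $P_\theta\in\PK(\theta)$ be its second marginal. Let $g_\theta$ and $g_n$ be the densities of $P_\theta$ and $P_n$ with respect to $P_0$. For a large constant $C_0$, put $\Omega(y):=C_0$ in case (H) and $\Omega(y):=C_0e^{C_0|y|}$ in case (L). All moments of $\Omega$ under $P_0$ are finite. Let $B_R:=[-R,R]^T$ and $\Omega_R:=\sup_{B_R}\Omega$, with $B_\infty=\mathbb R^T$ allowed in case (H).

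For a bounded shift $v$ that is a function of the loadings, let $L_v:=q(\varepsilon-v\mid\beta,b)/q(\varepsilon\mid\beta,b)$. Integrating the gradient bound gives $|L_v-1|\le|v|\,\Omega(Y)$. Since $g_\theta=E[L_{u_h}\mid Y]$ with $h=\theta-\theta_0$, and $g_n=1-\nu_n+\nu_nE[L_{\delta_nb\rho}\mid Y]$, we get
\begin{equation}\label{lip}
|g_\theta-1|\le C|h|\,\Omega,\qquad |g_n-1|\le C\nu_n\delta_n\,\Omega .
\end{equation}
The gradient bound also compares $q(y-m(\beta;\theta)\mid\beta)$ with $q(y\mid\beta)$, and the Lebesgue density of $P_0$ with $q(y)$. Together with $q(y\mid\beta)\ge cq(y)$, it gives, for $C_0$ large enough,
\begin{equation}\label{overlap}
Q_\theta\ge\Omega^{-1}\cdot(\pi\otimes P_0),\qquad\text{and hence}\qquad g_\theta\ge\Omega^{-1}.
\end{equation}
Finally, we measure violations of (\ref{R}) by
\[
V(s,\theta):=|E_0[s]|+\sum_A\big\|E_0[s\,r_A(y;\theta)\mid y_{\le t_A}]\big\|_2,\qquad s\in L^2(P_0).
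\]
By Assumption \ref{A3}(b), $E_0[(y^S)^2\mid y_{\le t}]\le C$ for every monomial of $\M_t$. The conditional Cauchy--Schwarz inequality then gives $V(s,\theta)\le C\|s\|_2$.

\subsection*{Proofs of the propositions and theorems}

\textbf{Proof of Proposition \ref{prop:level}:} (a) Integrating out the dates of a monomial one at a time, starting from the last, gives
\begin{equation}\label{basic}
E[p(y)\mid\beta,y_{\le t}]=p(m(\beta;\theta)),\qquad p\in\M_t .
\end{equation}
Since $A$ and $A^\circ$ are disjoint, $r_A\in\I_{t_A}(\theta)$, and (\ref{R}) follows. (b) At the true $\theta$, each $\psi_l(y_i;\theta)$ has mean zero and variance at most $\kappa K$. Hence $E[n\hat\psi_l(\theta)^2]\le N\kappa K$ and $E[J_n(\theta)]\le N\kappa K$. Markov's inequality concludes.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:rep}:} Necessity is Proposition \ref{prop:level}(a). Sufficiency rests on two lemmas. The first is used to prove the second.

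\begin{lemma}\label{lem:basis}
Under Assumption \ref{A1}, the polynomials $y^Sr_A(y;\theta)$ with $t_A\ge t$ and $S\subset\{t+1,\dots,t_A\}$ form a basis of $\I_t(\theta)$.
\end{lemma}

\begin{lemma}\label{lem:lift}
Under Assumptions \ref{A1}--\ref{A3}, there is $c_0>0$ such that the following holds for all $\theta$ near $\theta_0$ and all $R\ge1$. If $s$ vanishes outside $B_R$, $V(s,\theta)=0$ and $\|s\|_\infty\le c_0/\Omega_R$, then $g_\theta+s$ is the $P_0$-density of a law in $\PK(\theta)$.
\end{lemma}

Suppose that $P$ satisfies (\ref{R}) at $\theta$. So does $P_\theta$, and thus $s:=g-g_\theta$ has $V(s,\theta)=0$. In case (H), (\ref{lip}) gives $\|s\|_\infty\le C\eta$, and we apply Lemma \ref{lem:lift} with $R=\infty$. In case (L), $s=g-1$, and we apply it with $B_R\supset B$.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:main}:} We drop the index $n$ from $\nu$, $\delta$ and $\gamma$, and write $x:=\nu\delta$ and $h:=\theta-\theta_0$. We need the following expansions.

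\begin{lemma}\label{lem:exp}
Let Assumptions \ref{A1} and \ref{A2} hold.

(a) For each $l$, $E_n[\psi_l(y;\theta)]=E_0[z_l\,\D_{A_l}(xb\rho-u_h)]+O(x\delta+|h|^2)$.

(b) Under Assumption \ref{A3}, $\|E_0[g_nr_A(y;\theta)\mid y_{\le t_A}]-\D_A(xb\rho-u_h)\|_2\le C(x\delta+|h|^2)$. Moreover, $E_0[\dot\ell_u\,r_A(y;\theta_0)\mid y_{\le t_A}]=\D_Au$.

(c) If $\D u=0$, then $E[\nabla p(m_0)'u\mid Y_{\le t}]=0$ for all $t$ and all $p\in\I_t(\theta_0)$.
\end{lemma}

Each $\psi_l$ is a finite combination of functions $z_ly^S$, with $y^S\in\M_{t_{A_l}}$ and coefficients that are polynomial in $\theta$. These functions have bounded third moments under $P_n$. Therefore, uniformly on $\Theta$,
\begin{equation}\label{unif}
\hat\psi_l(\theta)-E_n[\psi_l(y;\theta)]=O_p(n^{-1/2}),\qquad E_n[\psi_l(y;\theta)]\to E_0[\psi_l(y;\theta)].
\end{equation}
By uniqueness of Fourier transforms and Assumption \ref{A4}(a), each $\theta\ne\theta_0$ has $E_0[\psi_l(y;\theta)]\ne0$ for some $l$. By compactness, for every $\eta>0$ there are $L$ and $c$ such that, for large $n$,
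\begin{equation}\label{far}
\max_{l\le L}|E_n[\psi_l(y;\theta)]|\ge c\qquad\text{whenever }|h|\ge\eta .
\end{equation}

(a) Consider the linear map $(x,h)\mapsto(E_0[z_l\D_{A_l}(xb\rho-u_h)])_{l\ge1}$. If it vanishes at $(x,h)$, then $\D(xb\rho-u_h)=0$. Visibility gives $x=0$, and Assumption \ref{A4}(b) gives $h=0$. The domain is finite-dimensional, so finitely many coordinates already define an injective map. For small $\delta$ and $|h|$, the linear term thus dominates the remainder in Lemma \ref{lem:exp}(a). With (\ref{far}), we obtain for some $L$ and all large $n$
\begin{equation}\label{sep}
\max_{l\le L}|E_n[\psi_l(y;\theta)]|\ge c\,(x+|h|)\qquad\text{for all }\theta\in\Theta .
\end{equation}
By (\ref{unif}), $\inf_\theta J_n(\theta)^{1/2}\ge c\sqrt n\,x-O_p(1)$, which diverges.

(b) By (\ref{unif}) and (\ref{far}), it suffices to show that $v\ge c\gamma$ for small $|h|$, where $v$ is the maximum of $|E_n[\psi_l(y;\theta)]|$ over the finitely many monomial instruments. By Lemma \ref{lem:basis}, $E_n[p]=O(v)$ for $p\in\I_0(\theta)$ with bounded coefficients. Affine $p$ show that $E_n[y]-\mu$ is within $O(v)$ of the range of $F$.

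Let $H$ be a symmetric matrix of unit norm with zero diagonal and $F'HF=0$. Then $(y-\mu)'H(y-\mu)\in\I_0(\theta)$. Hence the variance matrix $V_n$ of $P_n$ satisfies $Tr(HV_n)=O(v)$. These matrices $H$ are the unit vectors in the orthogonal complement of $\{FMF'+D:M\text{ symmetric},\ D\text{ diagonal}\}$. It follows that $(V_n-D)G_\theta=O(v)$ for some diagonal $D$, where $G_\theta$ is a basis of the null space of $F'$ that is continuous in $\theta$ and equals $G_0$ at $\theta_0$.

Regressing $\delta\iota b$ on $(1,\beta)$ gives $V_n=\tilde FV[\beta]\tilde F'+\gamma\rho\rho'+V[\varepsilon]$, where $\tilde F\to F_0$ and $V[\varepsilon]$ is diagonal. Take $\tilde G\to G_0$ with $\tilde G'\tilde F=0$. Then
\[
\tilde G'(V[\varepsilon]-D+\gamma\rho\rho')G_\theta=O(v).
\]
The linear map in (\ref{FA}) is injective, so it remains bounded below when $(G_0,G_0)$ is replaced by a nearby pair $(\tilde G,G_\theta)$. Thus $\gamma=O(v)$.

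\smallskip
\emph{Upper bounds on power in (c) and (d).} The proof is in three steps. It uses a lemma that removes small violations of (\ref{R}).

\begin{lemma}\label{lem:proj}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\theta$ be near $\theta_0$ and $R\ge1$. For every bounded $s$ that vanishes outside $B_R$, there is $s^*$ that vanishes outside $B_R$ and satisfies $V(s^*,\theta)=0$, $\|s^*\|_\infty\le C\|s\|_\infty$ and $\|s^*-s\|_2\le CV(s,\theta)$. The constant $C$ does not depend on $s$, $\theta$ or $R$.
\end{lemma}

(i) We construct a null law. Let $h^*$ attain the minimum that defines $\Lambda$. Put $u:=b\rho-u_{h^*}$, $s_u:=\Pi\dot\ell_u$ and $\theta:=\theta_0+xh^*$. Then $\|s_u\|_2=\Lambda$ and $E_0[s_u]=0$. By Lemma \ref{lem:exp}(b), $E_0[s_ur_A(y;\theta_0)\mid y_{\le t_A}]=\D_Au$. Fix a bounded function $\bar s$ with compact support, and let $\epsilon:=\|\bar s-s_u\|_2$. In part (d) we have $s_u=0$, and we take $\bar s=0$.

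Let $R=\infty$ in case (H). In case (L), let $R=C_1\sqrt{\log(1/\delta)}$ with $C_1$ large. In both cases, for large $n$,
\begin{equation}\label{tail}
E_0[\Omega^31_{B_R^c}]\le\delta^4,\qquad\delta\,\Omega_R^2\to0 .
\end{equation}
Put $s:=g_n-g_\theta$, so that $E_0[s]=0$ and $|s|\le Cx\Omega$ by (\ref{lip}). The law $P_\theta$ satisfies (\ref{R}) at $\theta$, and the coefficients of $r_A$ are Lipschitz in $\theta$. Hence Lemma \ref{lem:exp}(b) gives $V(s-xs_u,\theta)\le Cx\delta$. With (\ref{tail}), we get
\[
V(s1_{B_R}-x\bar s,\theta)\le Cx(\delta+\epsilon).
\]
Apply Lemma \ref{lem:proj} to $s1_{B_R}-x\bar s$. It yields $s^*$, supported in $B_R$, with $V(s^*,\theta)=0$ and
\begin{equation}\label{close}
\|s^*\|_\infty=O(x\,\Omega_R),\qquad\|s-s^*\|_2\le x\,\{\Lambda+C(\delta+\epsilon)\},
\end{equation}
where $C$ does not depend on $\bar s$. Since $x\Omega_R^2\to0$, Lemma \ref{lem:lift} shows that $g^*:=g_\theta+s^*$ is the density of a law $P_n^*\in\PK(\theta)$ for large $n$. An i.i.d.\ sample from $P_n^*$ satisfies $H_0(k)$.

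(ii) We bound the likelihood ratio. We have $dP_n/dP_n^*=1+\xi$ with $\xi:=(s-s^*)/g^*$. On $B_R$, $g^*\to1$ and $\xi\to0$ uniformly. Outside $B_R$, $s^*=0$ and $g^*\ge\Omega^{-1}$, so $E_n^*[\xi^21_{B_R^c}]\le Cx^2\delta^4$. The latter is $o(1/n)$ in both (c) and (d). Thus the Lindeberg condition holds for the variables $\xi(y_i)$ under $P_n^*$. By (\ref{close}), $\limsup\,(nE_n^*[\xi^2])^{1/2}$ is at most $\tau(\Lambda+C\epsilon)$ in (c), and at most $C\tau$ in (d).

(iii) Along any subsequence with $nE_n^*[\xi^2]\to\varsigma^2$, the central limit theorem and a second-order expansion give $\sum_i\log(1+\xi(y_i))\Rightarrow N(-\varsigma^2/2,\varsigma^2)$ under $P_n^*$. By the Neyman--Pearson lemma and Le Cam's third lemma (van der Vaart (1998), Chapters 6 and 15), the limiting power of a test with asymptotic level $\alpha$ is at most $\Phi(\varsigma-c_\alpha)$. This proves (d). Letting $\epsilon\to0$ proves the bound in (c).

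\smallskip
\emph{Attainment in (c).} Finite combinations of the $\psi_l(\cdot;\theta_0)$ are dense in $\mathcal H$. They are therefore dense in any closed subspace of $\mathcal H$ of finite codimension. Given $\epsilon>0$, we can thus choose a finite combination $\psi(y;\theta)=\sum_la_l\psi_l(y;\theta)$ such that, at $\theta_0$,
\[
E_0[\psi^2]=1,\qquad E_0[\psi\dot\ell_{u_h}]=0\ \text{ for all }h,\qquad \Lambda':=E_0[\psi\dot\ell_{b\rho}]\ge\Lambda-\epsilon .
\]
Let $\hat\psi(\theta)$ and $\hat\sigma^2(\theta)$ be the sample means of $\psi$ and $\psi^2$. We use the two-step device of Berger and Boos (1994) and Chaudhuri and Zivot (2011). With $\alpha_1+\alpha_2=\alpha$, reject if every $\theta\in\Theta$ satisfies
\[
J_n(\theta)>\kappa K/\alpha_1\qquad\text{or}\qquad\sqrt n\,\hat\psi(\theta)>c_{\alpha_2}\max\{\hat\sigma(\theta),1\}.
\]
Consider any sequence of null DGPs, and evaluate both events at the true $\theta$. The first has probability at most $\alpha_1$. In the second, the summands are independent and centred, with bounded third moments. Along subsequences on which their average variance converges, Lyapunov's theorem and the law of large numbers bound the limiting probability by $\alpha_2$. The asymptotic level is therefore $\alpha$.

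Under $P_n$, (\ref{unif}) and (\ref{sep}) show that the first event holds for all $|h|>M/\sqrt n$, with probability close to one if $M$ is large. Uniformly on $|h|\le M/\sqrt n$, we have $\hat\sigma(\theta)\to1$ in probability. By Lemma \ref{lem:exp}(a) and (b), we also have $\sqrt n\hat\psi(\theta)=Z_n+\tau\Lambda'+o_p(1)$ uniformly on this set, where $Z_n\Rightarrow N(0,1)$ does not depend on $\theta$. The limiting power is thus at least $\Phi(\tau\Lambda'-c_{\alpha_2})$. Taking $\epsilon$ and $\alpha_1$ small concludes.

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:generic}:} (a) Suppose either that $P_0$ satisfies (\ref{R}) at $\theta_0+h\in\Theta$, or that $\D u_h=0$. Let $F$ be the factor matrix at $\theta_0+h$ in the first case and $F_0$ in the second, and likewise for $\mu$. Put $e:=u_h$. Its entries are affine in $\beta$, and the last $k$ are zero. Take $d$ with $d'F=0$, and consider the polynomials $d'(y-\mu)$ and, when $d_t=0$, $y_t\,d'(y-\mu)$. Using Lemma \ref{lem:basis} and (\ref{basic}) in the first case, and Lemma \ref{lem:exp}(c) in the second, we get
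\[
E[d'e]=0,\qquad E[m_{0,t}\,d'e]=0\ \text{ if }d_t=0,\qquad E[d'e\mid Y_1]=0\ \text{ if }d_1=0 .
\]
For $s\le T-k$, choose $d$ supported on $s$ and the last $k$ dates, with $d_s=1$. Then $d'e=e_s$. If $T\ge2k+1$, there are $k$ dates with $d_t=0$. Their $m_{0,t}$ and the constant span the affine functions of $\beta$. Hence $E[e_s^2]=0$ for all $s$, and $h=0$.

If instead $E[\beta\mid Y_1]$ has a non-singular variance, the third equation gives $e_s=0$ for $s\ge2$. As $T\ge k+2$, for each $t\ge2$ there is an admissible $d$ with $d_1=1$ and $d_t=0$. So $e_1$ is orthogonal to the constant and to all $m_{0,t}$ with $t\ge2$. Again $h=0$.

(b) Choose $d$ with $d_{\le t}=0$, $d'F_0=0$ and $d'\rho=1$. If $\D(b\rho-u_h)=0$, Lemma \ref{lem:exp}(c) gives $E[b\mid Y_{\le t}]=E[d'u_h\mid Y_{\le t}]$, which is affine in $E[\beta\mid Y_{\le t}]$. This proves the first claim. For the second, let $a(\beta):=E[b\mid\beta,\varepsilon]$ be affine. Subtract from $\rho$ a vector in the range of $F_0$ to get $\tilde\rho$ whose last $k$ entries are zero. Then $\D(b\rho)=\D(a(\beta)\tilde\rho)$, and $a(\beta)\tilde\rho$ is of the form $u_h$.

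(c) Take errors independent of the loadings. Let $(\beta,b)$ have $k+2$ affinely independent support points with distinct values of $f_{0,1}'\beta$. Distinct translates of a probability law are linearly independent, as their Fourier transforms show. So the entries of $E[(1,\beta',b)\mid Y_1]$ are linearly independent, which is (\ref{G}). In general, (\ref{G}) holds if and only if $\det E[z(Y_1)(1,\beta',b)]\ne0$ for some bounded $\mathbb R^{k+2}$-valued function $z$. This determinant is a polynomial of degree at most $k+2$ in the mixing weight. For a suitable $z$, it is non-zero at one endpoint.

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:imp}:} The only restriction in (\ref{R}) is $E[y_1-\mu_1-f_1'y_{>1}]=0$. Given $f_1$, it holds for one value of $\mu_1$. Under $P_0$, or under $P_n$ with small $\delta_n$, this value is close to $\mu_{0,1}$ when $f_1$ is close to $f_{0,1}$. Since $\|g_n-1\|_\infty\le C\delta_n$, Theorem \ref{thm:rep}(a) applies.

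\subsection*{Proofs of Lemmas \ref{lem:basis}--\ref{lem:proj}}

\textbf{Proof of Lemma \ref{lem:basis}:} A translation of $y$ preserves the span of the monomials in any set of dates, so we may take $\mu=0$. Then $m=F\beta$, and $\I_t$ is spanned by homogeneous polynomials.

(i) We start with a known fact on products of linear forms (see Berget (2010)). If $\mathcal J$ is a set of at most $k+j-1$ dates, the products $m^S$ with $S\subset\mathcal J$ and $|S|=j$ are linearly independent. Indeed, $\mathcal J\setminus S$ has at most $k-1$ elements. By general position, some $\beta$ has $m_s=0$ on $\mathcal J\setminus S$ and $m_s\ne0$ on $S$. At this $\beta$, only the product $m^S$ is non-zero. If $|\mathcal J|=k+j-1$, there are $\binom{k+j-1}{j}$ products, so they form a basis of the homogeneous polynomials of degree $j$ in $\beta$.

(ii) Let $p\in\I_{t-1}$ be non-zero and homogeneous of degree $j\ge1$. By (i), $t+k+j-1\le T$. Write $p=y_tp_1+p_0$ with $p_0,p_1\in\M_t$. The $r_A$ of degree $j$ with $\min A=t$ are those with $\max A=t+k+j-1$. Their sets $A^\circ$ run through all subsets of size $j-1$ of the $k+j-2$ intermediate dates. The coefficient of $y_t$ in $r_A$ is a non-zero multiple of $y^{A^\circ}$. By (i), exactly one combination $r$ of these $r_A$ gives $p-r=y_t\tilde p_1+\tilde p_0$ with $\tilde p_1(m)\equiv0$. Since $(p-r)(m)\equiv0$, also $\tilde p_0(m)\equiv0$. Hence
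\[
\I_{t-1}=\mathrm{span}\{r_A:\min A=t\}\oplus y_t\I_t\oplus\I_t ,
\]
and these $r_A$ are linearly independent. The lemma follows by backward induction from $\I_T=\{0\}$.

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:lift}:} (i) We first set up two dual systems. Let $\varphi_t(\cdot\mid y_{<t})$ be the conditional density of $y_t$ under $P_0$. By Assumption \ref{A3}(b), it is bounded below on $[-1,1]$. The functions
\[
\zeta_{t,0}:=\frac{1\{|y_t|\le1\}}{2\varphi_t(y_t\mid y_{<t})},\qquad\zeta_{t,1}:=3y_t\,\zeta_{t,0}
\]
are thus bounded, and
\begin{equation}\label{dual}
E_0[\zeta_{t,j}\,y_t^{j'}\mid y_{<t}]=1\{j=j'\},\qquad j,j'\in\{0,1\}.
\end{equation}
Next, choose monomials $y^S$, $S\in\mathscr B_t$, that include the constant and form a basis of a complement of $\I_t(\theta_0)$ in $\M_t$. By Lemma \ref{lem:basis} and continuity, they also span a complement of $\I_t(\theta)$ for $\theta$ near $\theta_0$. Write $m=m(\beta;\theta)$, $\phi_t(\beta):=(m^S)_{S\in\mathscr B_t}$ and $\Gamma_t:=\int\phi_t\phi_t'\,d\pi$. The entries of $\phi_t$ are linearly independent polynomials. By Assumption \ref{A3}(a), $\Gamma_t^{-1}$ exists and is bounded near $\theta_0$.

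(ii) Put $\lambda_t:=(E_0[s\,y^S\mid y_{\le t}])_{S\in\mathscr B_t}$. Define functions $W_t(\beta,y_{\le t})$, $t=0,\dots,T$, by $U_0:=0$, $U_t:=W_{t-1}\,(\zeta_{t,0}+m_t\zeta_{t,1})$ for $t\ge1$, and
\[
e_t:=\lambda_t-\int\phi_tU_t\,d\pi,\qquad W_t:=U_t+\phi_t'\Gamma_t^{-1}e_t .
\]
We claim that, with $\beta$ held fixed inside $E_0$,
\begin{align}
\int p(m)\,W_t\,d\pi&=E_0[s\,p(y)\mid y_{\le t}],&&p\in\M_t,\label{W1}\\
E_0[y_t^{j}\,W_t\mid y_{<t}]&=m_t^{j}\,W_{t-1},&&j\in\{0,1\},\ t\ge1 .\label{W2}
\end{align}
Equation (\ref{W1}) holds for $p=y^S$, $S\in\mathscr B_t$, by construction. For $p\in\I_t(\theta)$, the left side is zero. The right side is zero too, by Lemma \ref{lem:basis}, iterated expectations and $V(s,\theta)=0$. This proves (\ref{W1}).

By (\ref{dual}), equation (\ref{W2}) holds with $U_t$ in place of $W_t$. It remains to check that the correction term does not affect it. The entry $S$ of $E_0[y_t^je_t\mid y_{<t}]$ equals
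\[
E_0[s\,y_t^jy^S\mid y_{<t}]-\int m_t^jm^S\,W_{t-1}\,d\pi .
\]
This is zero by (\ref{W1}) at date $t-1$, because $y_t^jy^S\in\M_{t-1}$. This proves (\ref{W2}).

(iii) By induction, $|W_t|\le C\|s\|_\infty$, and $W_t$ vanishes unless $y_{\le t}\in[-R,R]^t$. Define
\[
Q^*:=Q_\theta+W_T\cdot(\pi\otimes P_0).
\]
For $c_0$ small, (\ref{overlap}) gives $0\le Q^*\le2Q_\theta$. By (\ref{W1}) with $t=T$ and $p=1$, the law of $y$ under $Q^*$ has density $g_\theta+s$. Since $E_0[s]=0$, $Q^*$ is a probability law. By (\ref{W2}), $E_0[W_T\mid y_{\le t}]=W_t$ and $E_0[(y_t-m_t)W_T\mid y_{<t}]=0$. Hence $y_t-m_t$ is orthogonal under $Q^*$ to every bounded function of $(\beta,y_{<t})$, as it is under $Q_\theta$. This is model (\ref{model}). The bounds that define $\PK(\theta)$ follow from $Q^*\le2Q_\theta$.

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:exp}:} Let $v:=\delta\iota b\rho$. We apply (\ref{basic}) conditionally on $(\beta,b,\iota)$. For an instrument $z$ that depends on dates up to $t_A$, it gives
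\begin{equation}\label{shift}
E_n[z(y)\,r_A(y;\theta)]=E[z(Y+v)\,r_A(m_0+v;\theta)].
\end{equation}
Since $m_0=m(\beta;\theta)-u_h$ and $d_A(\theta)'F=0$,
\begin{equation}\label{lin}
\begin{split}
r_A(m_0+v;\theta)&=d_A(\theta)'(v-u_h)\,(m_0+v-\mu)^{A^\circ}\\
&=d_A(\theta_0)'(v-u_h)\,(F_0\beta)^{A^\circ}+O(\iota\delta^2+|h|^2).
\end{split}
\end{equation}
The leading term is $O(\iota\delta+|h|)$.

(a) The difference $|z_l(Y+v)-z_l(Y)|$ is at most $\iota\delta$ times an integrable function of $Y$. We insert this bound and (\ref{lin}) into (\ref{shift}), and use $E[\iota]=\nu$ and $2\iota\delta|h|\le\iota\delta^2+|h|^2$.

(b) For bounded $z$, a change of variables turns the right side of (\ref{shift}) into $E[z(Y)L_v\,r_A(m_0+v;\theta)]$. Hence
\[
E_0[g_nr_A(y;\theta)\mid y_{\le t_A}]=E[L_v\,r_A(m_0+v;\theta)\mid Y_{\le t_A}].
\]
The first claim follows from (\ref{lin}) and $|L_v-1|\le C\iota\delta\,\Omega$. For the second, repeat the calculation with $v=\delta u$ and $h=0$, divide by $\delta$, and let $\delta\to0$. We use that $P_0$ satisfies (\ref{R}) at $\theta_0$, and that $(L_{\delta u}-1)/\delta\to-u'\nabla_e\log q$ in mean square by dominated convergence.

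(c) By Lemma \ref{lem:basis}, it is enough to take $p=y^Sr_A$ with $S\subset\{t+1,\dots,t_A\}$. Then $\nabla p(m_0)'u=m_0^SX$, where $X:=d_A(\theta_0)'u\,(F_0\beta)^{A^\circ}$. By (\ref{basic}), applied given $(\beta,b)$,
\[
E[m_0^SX\mid Y_{\le t}]=E[Y^SX\mid Y_{\le t}]=E[Y^S\,\D_Au\mid Y_{\le t}]=0 .
\]

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:proj}:} The polynomials of Lemma \ref{lem:basis} and the monomials indexed by $\mathscr B_t$ together form a basis of $\M_t$. For $t=t_A$, let $\ell_A$ be the coordinate functional of $r_A$ in this basis, and set
\[
\chi_A:=\sum_{S\subset\{t+1,\dots,T\}}\ell_A(y^S)\prod_{j=t+1}^T\zeta_{j,1\{j\in S\}} .
\]
Define $\chi_\emptyset$ in the same way, with $t=0$ and the coordinate functional of the constant. These functions are bounded uniformly near $\theta_0$, and they vanish unless $|y_j|\le1$ for all $j>t$.

For $t'\ge t$ and $p\in\M_{t'}$, integrating out dates $T,\dots,t'+1$ with (\ref{dual}) gives
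\[
E_0[\chi_A\,p\mid y_{\le t'}]=\sum_{S\subset\{t+1,\dots,t'\}}\ell_A(y^Sp)\prod_{j=t+1}^{t'}\zeta_{j,1\{j\in S\}} .
\]
For $p=r_{A'}$ and $t'=t_{A'}$, each $y^Sp$ is a basis element. Therefore
\begin{equation}\label{tri}
E_0[\chi_A\,r_{A'}\mid y_{\le t_{A'}}]=1\{A'=A\}\qquad\text{whenever }t_{A'}\ge t_A .
\end{equation}
In the same way, $E_0[\chi_\emptyset]=1$ and $E_0[\chi_\emptyset r_{A'}\mid y_{\le t_{A'}}]=0$ for all $A'$.

Start from $s_{T-k}:=s$. For $t=T-k-1,\dots,0$, let
\[
s_t:=s_{t+1}-\sum_{A:\,t_A=t}E_0[s_{t+1}r_A\mid y_{\le t}]\,\chi_A ,
\]
and put $s^*:=s_0-E_0[s_0]\chi_\emptyset$. By (\ref{tri}), step $t$ enforces the restrictions with $t_A=t$ and preserves those with $t_A>t$. The final step sets the mean to zero and preserves all of them. Thus $V(s^*,\theta)=0$.

Each step keeps the support inside $B_R$ and multiplies the supremum norm by at most a constant. Finally,
\[
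\|s_t-s_{t+1}\|_2\le CV(s_{t+1},\theta)\le C\{V(s,\theta)+\|s_{t+1}-s\|_2\},
\]
and the same bound holds for the final step. Induction gives $\|s^*-s\|_2\le CV(s,\theta)$.

\end{document}
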